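\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,textwidth=170mm,textheight=250mm]{geometry}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\title{Resolution-independent affine registration of sparse images\\ in coherent parametric dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the registration of two images given as $K$-term expansions in a parametric dictionary. Fawzi and Frossard bounded the error of feature-to-feature registration by an additive term that depends on the robust linear independence and the transformation inconsistency of the dictionary. We give an algorithm that needs neither property. If the generating function is a finite sum of Gaussians, Gaussian derivatives or Gabor functions, the algorithm finds a transformation whose residual is at most $1+\tau$ times the optimal one, using a number of arithmetic operations polynomial in $K$ and $\log(1/\tau)$. This holds in every fixed dimension, for the full affine group and its usual subgroups, and for coefficients of either sign. The cost does not depend on the positions, scales, elongations or separation of the atoms, nor on the size of the optimal residual. For an arbitrary non-negative generating function, we replace the dictionary-dependent factor of the earlier bound by any prescribed positive number. The main tool is a stability inequality for clusters of Gaussians that is uniform over the affine group. It also proves that all Gaussian dictionaries are robustly linearly independent.
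\end{abstract}

\section{Introduction}

Two images of an object can be compared only after the change of pose between them has been undone. When the images are stored as short sums of geometric atoms, one would like the cost of this registration step to depend on the number of atoms and not on the resolution. Fawzi and Frossard \cite{FF} proposed to test the transformations that carry an atom of one image onto an atom of the other. Their main theorem bounds the excess of the resulting residual over the optimum by $\alpha\rho\min(\|c\|_1,\|c'\|_1)$. Here $c,c'$ are the coefficient vectors, $\alpha$ comes from a \emph{robust linear independence} (RLI) hypothesis, and $\rho$ is the \emph{transformation inconsistency}. The theorem applies only to images that can be aligned closely, and its bound is not proportional to the optimal residual. Moreover, $\rho$ grows with the extent of the dictionary once rotations or dilations are allowed, and RLI is not verified in \cite{FF} for the Gaussian dictionary used there.

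In this paper, we remove both dictionary conditions. For generating functions of Gaussian type, the excess becomes at most $\tau$ times the optimal residual, at a cost polynomial in the sparsity and in $\log(1/\tau)$ (Theorem~\ref{th:main}). The result covers affine transformations in any fixed dimension, signed coefficients, and arbitrary pairs of sparse images. For general generating functions, $\alpha\rho$ is replaced by an arbitrary $\tau>0$ (Corollary~\ref{cor:general}). Our algorithm is more expensive than that of \cite{FF}, but some change is necessary, since feature-to-feature registration has no relative error guarantee (Proposition~\ref{prop:lower}). For the original algorithm, we remove the RLI hypothesis in the Gaussian case (Corollary~\ref{cor:rli}).

Guarantees for registration fall into several classes. Descent methods have been analyzed near the solution \cite{VF}. Cutting planes \cite{KF} and branch and bound \cite{CP} search globally, but we know of no polynomial bound on their cost. Searches over finite nets give additive guarantees, for pixel images under affine maps \cite{KRT} and for the kernel distance under rigid motions \cite{JKPV}. The latter work is the closest to ours after \cite{FF}. It treats identical isotropic Gaussians, and its error on the squared distance is $\tau$ times the squared total weight. Its cost is polynomial in $1/\tau$ and depends much more mildly than ours on the number of atoms. Constant-factor guarantees are known for rigid registration of point clouds when the cost is built from distances between matched points \cite{JMKF}. The $L^2$ residual is not of this form, because overlapping atoms can cancel without being matched.

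Such cancellation has been studied for mixture models \cite{MV,HK,WY}. Sharp inverse inequalities are now available for a fixed number of Gaussians with parameters in a compact set \cite{NLRH}. Liu and Moitra \cite{LM} control distances between well-conditioned mixtures by finitely many moments, without identifying the components. For complex exponentials, distinct clusters of frequencies are known to span nearly orthogonal spaces \cite{BDGY}. We need an estimate in this spirit that has no compactness assumption, and whose constant has a logarithm polynomial in the number of atoms.

We also borrow several techniques. Expansions around cluster centers underlie the fast Gauss transform \cite{GS}. Piecewise polynomial approximation of Gaussians was combined with real algebraic optimization in \cite{LS}. Both works control additive errors. Reduction to random lines is used in \cite{MV}, and Wronskians are a classical tool for counting zeros of sums of exponentials of polynomials \cite{VP,Br,BHL}. What we add is the uniform cluster inequality (Theorem~\ref{th:cluster}) and the resulting \emph{multiplicative} approximation of the residual on the whole group.

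Section~\ref{sec:reg} sets up the problem and describes the algorithm. Section~\ref{sec:an} contains its analysis. The longer proofs are in the appendices.

\section{Registration of sparse images}\label{sec:reg}

\subsection{Preliminaries}

We fix a dimension $n\ge1$. Images are real or complex functions in $L^2(\R^n)$, with norm $\|\cdot\|$ and Fourier transform $\hat f(\xi)=\int f(y)e^{\ii\xi\cdot y}dy$. An invertible affine map $\eta(y)=Ay+\beta$ acts unitarily by $U(\eta)f=|\det A|^{-1/2}f\circ\eta^{-1}$. We fix a nonempty semialgebraic set $\T$ of such maps, closed in the affine group. Examples are the translations, the translations with isotropic dilations, $SE(n)$, $SIM(n)$, and the affine group itself. For $n=2$, the first four are the groups considered in \cite{FF}. Unless stated otherwise, $C$ denotes a constant that depends only on $n$ and $\T$ and may change between occurrences.

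\begin{definition}
A \emph{Gaussian term} is a function with Fourier transform
\[
W(\xi)\exp\big((v+\ii b)\cdot\xi-\tfrac12\xi^T\Sigma\xi\big),
\]
where $W$ is a complex polynomial, $v,b\in\R^n$, and $\Sigma$ is real symmetric positive definite. Its \emph{order} is $\max(\deg W,|\Sigma^{-1/2}v|)$. A function is of \emph{Gaussian type of size $L$}, for an integer $L\ge1$, if it is a sum of at most $L$ Gaussian terms of order at most $L$.
\end{definition}

Gaussians of any anisotropy have size $1$. Differences of Gaussians, Mexican hats, Gabor functions and finite Hermite expansions are also of Gaussian type. In particular, the class is dense in $L^2$.

Put $a=(\det\Sigma)^{1/4}$ and $u=|\det A|^{1/2}$. The operator $U(\eta)$ preserves the order of a term and changes its \emph{data} by
\begin{equation}\label{eq:action}
(W,v,b,\Sigma,a)\longmapsto\big(uW(A^T\cdot),\ Av,\ Ab+\beta,\ A\Sigma A^T,\ ua\big).
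\end{equation}
The \emph{envelope} of a term is the positive function $g$ of unit norm proportional to $\exp(-\frac12(y-b)^T\Sigma^{-1}(y-b))$. For two terms $j,k$, write $\Sigma_{jk}=\Sigma_j+\Sigma_k$. A Gaussian integral gives
\begin{equation}\label{eq:overlap}
O_{jk}:=\langle g_j,g_k\rangle=\sqrt{X_{jk}}\,e^{-Y_{jk}},\qquad
X_{jk}=\frac{2^na_j^2a_k^2}{\det\Sigma_{jk}}\in(0,1],\qquad
Y_{jk}=\tfrac12(b_j-b_k)^T\Sigma_{jk}^{-1}(b_j-b_k).
\end{equation}

An \emph{operation} is an exact arithmetic operation, comparison or square root on real numbers. Outputs are real algebraic numbers over the input data, each specified as a root of a polynomial. No exponential is evaluated.

\subsection{Problem formulation}

Let $\phi$ be a generating function and write $\phi_\gamma=U(\gamma)\phi$. A dictionary is a set $\mathcal D=\{\phi_\gamma:\gamma\in\T_d\}$, where $\T_d$ is any set of invertible affine maps. Given the sparse images
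\[
p=\sum_{i=1}^Kc_i\phi_{\gamma_i},\qquad q=\sum_{i=1}^Kc_i'\phi_{\gamma_i'},
\]
the optimal residual and the registration error of an estimate $\hat\eta\in\T$ are
\[
d(p,q)=\inf_{\eta\in\T}\|U(\eta)p-q\|,\qquad E(\hat\eta)=\|U(\hat\eta)p-q\|-d(p,q).
\]
We parametrize $\T$ by the semialgebraic set
\[
\X=\{x=(A,\beta,u):\ (A,\beta)\in\T,\ u>0,\ u^4=(\det A)^2\}.
\]
If $\phi$ is of Gaussian type of size $L$, then $f_x=U(\eta)p-q$ is a sum of $m\le2KL$ Gaussian terms of order at most $L$. By \eqref{eq:action}, their data are polynomials in $x$ of degree at most $L+1$. We have to minimize $J(x)=\|f_x\|^2$.

\subsection{Registration algorithm}\label{sec:alg}

The algorithm replaces $J$ by a piecewise rational function. The construction uses a length $h>0$ and two positive integers $D,M$, which are fixed in Section~\ref{sec:sur}. Let $f=f_1+\dots+f_m$ be a sum of Gaussian terms.

\begin{definition}
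Two indices $j,k$ are \emph{linked} if
\[
\Delta_{jk}:=2Y_{jk}+\operatorname{tr}\Big[\big(\Sigma_{jk}^{-1}(\Sigma_j-\Sigma_k)\big)^2\Big]\le h^2 .
\]
The \emph{$h$-clusters} are the connected components of the resulting graph. For a cluster $S$ with smallest index $s$, put $f_S=\sum_{j\in S}f_j$ and define an entire function $G_S$ by
\[
\hat f_S(\xi)=G_S(\xi)\exp\big(\ii b_s\cdot\xi-\tfrac12\xi^T\Sigma_s\xi\big).
\]
The \emph{truncated cluster} $f_S^D$ is obtained by replacing $G_S$ with its Taylor polynomial $G_S^D$ of degree $D$ at the origin.
\end{definition}

The quantity $\Delta_{jk}$ is affine invariant. Since $U(\eta)$ changes $G_S$ into $uG_S(A^T\cdot)$, truncation commutes with $U(\eta)$. Note also that $f_S^D$ is the envelope $g_s$ times a polynomial of degree at most $D$.

Let $S,T$ be clusters with smallest indices $s,t$, and let $H$ be the polynomial equal to $G_S^D\overline{G_T^D}$ on $\R^n$. By Plancherel's formula and completion of the square,
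\begin{equation}\label{eq:Z}
\langle f_S^D,f_T^D\rangle=Z_{ST}\,O_{st},\qquad
Z_{ST}=\frac{(4\pi)^{-n/2}}{a_sa_t}\ \mathbb E\,H\big(\xi+\ii\Sigma_{st}^{-1}(b_s-b_t)\big),\qquad \xi\sim\mathcal N(0,\Sigma_{st}^{-1}).
\end{equation}
The factor $Z_{ST}$ is rational in the data, and we keep it exactly. Only $O_{st}$ is approximated. We put $\tilde O_{st}=0$ if $X_{st}\le4^{-M}$ or $Y_{st}>M$. Otherwise, let $l$ satisfy $4^{-l-1}<X_{st}\le4^{-l}$. Then $\tilde O_{st}$ is the product of the Taylor polynomials of degree $20M$ of $\sqrt X$ at $4^{-l}$ and of $e^{-Y}$ at $0$, evaluated at $X_{st}$ and $Y_{st}$. Their relative errors are at most $6(3/4)^{20M}$ and $e^M(e/20)^{20M}$. Hence
\begin{equation}\label{eq:dich}
\text{either}\quad \tilde O_{st}=0\ \text{ and }\ O_{st}\le2^{-M},\qquad\text{or}\quad|\tilde O_{st}-O_{st}|\le2^{-M}O_{st}.
\end{equation}
Applying this construction to $f=f_x$, we define
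\begin{equation}\label{eq:sur}
\tilde J(x)=\sum_{S,T}\operatorname{Re}(Z_{ST})\,\tilde O_{st}.
\end{equation}
The clusters may contain terms of both images, and they change with $x$.

\begin{algorithm}[ht]
\caption{Registration by cluster expansion}\label{alg}
\textbf{Input:} sparse images $p,q$ and an accuracy $\tau\in(0,1]$.
\begin{enumerate}
\item Write the data of the terms of $f_x$ as polynomials in $x$.
\item List the sign vectors taken on $\X$ by the rational functions $\Delta_{jk}-h^2$, $Y_{jk}-M$ and $X_{jk}-4^{-l}$, for $1\le j,k\le m$ and $0\le l\le M$.
\item For each sign vector, compute \eqref{eq:sur} as a rational function of $x$.
\item Find $\hat x\in\X$ such that $\tilde J(\hat x)\le(1+\tau/4)\tilde J(x)$ for all $x\in\X$. Return the corresponding $\hat\eta$.
\end{enumerate}
\end{algorithm}

\section{Theoretical analysis}\label{sec:an}

\subsection{Analysis framework}

We first recall the result to be improved. In \cite{FF}, $n=2$, $\T$ is a group containing $\T_d$, and $\phi\ge0$ has unit norm and a finite stabilizer in $\T$. The coefficients are non-negative, and $\T_d$ is assumed to contain $\eta_0\circ\gamma_i$ and $\eta_0^{-1}\circ\gamma_i'$ for an optimal $\eta_0$. The estimate $\hat\eta_{\rm FF}$ is the best of the maps $\gamma_j'\circ\pi\circ\gamma_i^{-1}$, with $\pi$ in the stabilizer.

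The dictionary is $(K,\epsilon,\alpha)$-RLI if every real combination of $K$ atoms with $\|\sum w_i\phi_{\gamma_i}\|<\epsilon\|w\|_2$ has two nonzero coefficients such that $\|\operatorname{sgn}(w_i)\phi_{\gamma_i}+\operatorname{sgn}(w_j)\phi_{\gamma_j}\|\le\alpha$. For a trivial stabilizer, $\rho$ is the supremum of $\|U(\eta)\phi_\gamma-\phi_\gamma\|/\|U(\eta)\phi_{\gamma'}-\phi_{\gamma'}\|$ over $\gamma,\gamma'\in\T_d$ and $\eta\in\T\setminus\{\mathrm{id}\}$. The variant for finite stabilizers is in \cite[Appendix B]{FF}.

\begin{theorem}[Fawzi and Frossard]\label{th:FF}
In this setting, suppose that $\mathcal D$ is $(2K,\epsilon,\alpha)$-RLI with $\alpha<\sqrt2$ and that $d(p,q)<\epsilon(\|c\|_2^2+\|c'\|_2^2)^{1/2}$. Then $E(\hat\eta_{\rm FF})\le\alpha\rho\min(\|c\|_1,\|c'\|_1)$.
\end{theorem}

Our analysis uses three published results.
\begin{itemize}
\item[(F1)] \emph{Remez inequality} \cite{BG}. If $V\subset\R^n$ is a convex body, $V'\subset V$ has positive measure, and $P$ is a polynomial of degree at most $k$, then $\sup_V|P|\le(4n|V|/|V'|)^k\sup_{V'}|P|$.
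\item[(F2)] \emph{Hypercontractivity} \cite[Chapter 5]{Ja}. Under a Gaussian probability measure, a polynomial of degree at most $D$ satisfies $\|P\|_{L^4}\le3^{D/2}\|P\|_{L^2}$.
\item[(F3)] \emph{Cylindrical decomposition} \cite{Co}, \cite[Chapter 11]{BPR}. Consider a first-order formula over the reals with a fixed total number of variables. One can list the sign vectors taken by given polynomials on the set it defines, and find a point of this set if it is nonempty. The number of operations is polynomial in the length of the formula and in the number and degrees of all the polynomials.
\end{itemize}
Both inequalities extend from real to complex polynomials. For (F1), multiply by a phase and take the real part. For (F2), use $\|P\|_{L^4}^2\le\|\operatorname{Re}P\|_{L^4}^2+\|\operatorname{Im}P\|_{L^4}^2$.

\subsection{Registration performance with feature-to-feature candidates}

A sharper analysis of $\hat\eta_{\rm FF}$ cannot give a relative error bound. This is so even for translations, where $\rho=1$. The example below adapts the usual moment-matching construction \cite{HK,WY}.

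\begin{proposition}\label{prop:lower}
Let $\T$ be one of the four planar groups of \cite{FF}, let $\phi$ be a centered Gaussian with finite stabilizer, and let $K\ge2$. There are positive vectors $c,c'$ and a constant $c_0>0$ with the following property. For every small $\epsilon>0$, some images $p,q$ with these coefficients satisfy $d(p,q)\le\epsilon$ and $E(\hat\eta_{\rm FF})\ge c_0\epsilon^{1/(2K-1)}$.
\end{proposition}

\begin{proof}
Let $(z_1,\dots,z_{2K})=(-s,0,s,1,2,\dots,2K-3)$ with $0<s\le1/2$, and put $w_k=\prod_{l\ne k}|z_k-z_l|^{-1}$. The divided difference formula gives $\sum_k(-1)^kw_kz_k^r=0$ for $0\le r\le2K-2$. In particular, the odd and the even nodes have the same total weight and the same weighted mean $\bar z$. As $s\to0$, the weight $w_2$ has order $s^{-2}$ and the other even weights stay bounded, so $\bar z=O(s^2)$. Fix $s$ such that $2|\bar z|<s$.

Let $p$ and $q$ be the sums of $w_k\phi(\cdot-tz_ke_1)$ over odd and over even $k$, respectively. Taylor expansion gives $\|p-q\|=O(t^{2K-1})$. The stabilizer lies in $\{\pm I\}$, so a candidate has the form $y\mapsto y+t(z_l-z_k)e_1$ or $y\mapsto-y+t(z_l+z_k)e_1$, with $k$ odd and $l$ even. After it is applied, the centroids differ by $t(z_l-z_k)e_1$ or by $t(z_l+z_k-2\bar z)e_1$. Both are nonzero, since $|z_l+z_k|\ge s$. A first-order expansion shows that every candidate has a residual of at least a positive constant times $t$. Take $t$ to be a small multiple of $\epsilon^{1/(2K-1)}$.
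\end{proof}

\subsection{Registration performance of the proposed algorithm}

\subsubsection{Bound on the registration error}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\phi$ be of Gaussian type of size $L$, and let $p,q$ be any $K$-sparse images in any dictionary generated by $\phi$. For every $\tau\in(0,1]$, Algorithm~\ref{alg} uses at most $(2KL\log(4/\tau))^C$ operations and returns $\hat\eta\in\T$ with
\[
E(\hat\eta)\le\tau\,d(p,q).
\]
\end{theorem}

Neither RLI nor $\rho$ appears. There is no assumption on the signs of the coefficients, the discretization, the stabilizer, or the size of $d(p,q)$. If $d(p,q)=0$, the registration is exact. The theorem includes isotropic Gaussians under rotations and all Gaussians under the planar affine group. In these cases the stabilizer is infinite and Theorem~\ref{th:FF} does not apply.

Other generating functions are handled by approximation.

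\begin{corollary}\label{cor:general}
Let $\phi\in L^2$ have unit norm, and let a function $\psi$ of Gaussian type of size $L$ with $\|\phi-\psi\|\le\kappa$ be given. For $\tau\in(0,1]$, each of the following can be achieved in $(2KL\log(4/\tau))^C$ operations.
\begin{enumerate}
\item[(i)] For arbitrary coefficients, $E(\hat\eta)\le\tau\,d(p,q)+3\kappa(\|c\|_1+\|c'\|_1)$.
\item[(ii)] If $\phi,c,c'$ are non-negative and $\kappa\le\tau^2/(32K)$, then
\[
E(\hat\eta)\le\tau\min(\|p\|,\|q\|)\le\tau\min(\|c\|_1,\|c'\|_1).
\]
\end{enumerate}
\end{corollary}

Part (ii) is the conclusion of Theorem~\ref{th:FF} with $\tau$ in place of $\alpha\rho$, and it holds even for linearly dependent dictionaries. Theorem~\ref{th:main} and Corollary~\ref{cor:general} are proved in Appendix~\ref{app:main}.

By density, $\psi$ exists for every $\kappa>0$, and $L$ depends only on $\phi$ and $\kappa$. Suppose that $\phi$ has compact support and that $\|\phi(\cdot-y)-\phi\|=O(|y|^s)$ for some $s>0$, as for the boxes and ellipses in \cite{FF}. Then $L$ is polynomial in $1/\kappa$. Indeed, convolution with a Gaussian density of width $t$ changes $\phi$ by $O(t^s)$, and moving the Gaussian centers to a grid of mesh $t'$ adds an error $O(t't^{-1-n/2})$. The cost in (ii) is then polynomial in $K/\tau$.

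The next two subsections present the properties on which Theorem~\ref{th:main} rests.

\subsubsection{Stability of clusters}

The difficulty is that $\|f\|$ can be arbitrarily small compared with the terms of $f$.

\begin{example}
For $n=1$, let $g$ be the envelope with $b=0$ and $\Sigma=1$, and let $f=g(\cdot-s)-2g+g(\cdot+s)$. Then $\|f\|^2=6-8e^{-s^2/4}+2e^{-s^2}\sim\frac34s^4$ as $s\to0$. Knowing the exponentials to a fixed precision therefore gives no relative accuracy for $\|f\|$.
\end{example}

The next theorem shows that unbounded cancellation can occur only inside a cluster. It also bounds the truncation error by the norm that remains \emph{after} cancellation. We put $\sigma=10^{-5}n^{-2}$.

\begin{theorem}\label{th:cluster}
Let $f$ be a sum of $m$ Gaussian terms of order at most $L$, and let $0<h\le\sigma/(8m)$. For every $h$-cluster $S$ and every $D\ge0$,
\[
\|f_S^D\|\le B\|f\|,\qquad \|f_S-f_S^D\|\le2^{-D}B\|f\|,\qquad\text{where } B=h^{-(2mL)^C}
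\]
and $C$ depends only on $n$. In particular, $\|f_S\|\le B\|f\|$.
\end{theorem}

The terms in $S$ may be arbitrarily close to each other. The remaining terms may be arbitrarily large, distant, narrow or elongated. The proof is in Appendices~\ref{app:cluster} and~\ref{app:line}. As a first application, we verify the hypothesis of Theorem~\ref{th:FF} for Gaussian dictionaries.

\begin{corollary}\label{cor:rli}
For $K\ge2$ and $0<\alpha\le1$, the set of all positive Gaussians of unit norm is $(K,(\alpha/2)^{K^C},\alpha)$-RLI. Hence, for Gaussian $\phi$, Theorem~\ref{th:FF} holds without its RLI hypothesis with $\alpha=2\epsilon^{1/(2K)^C}$, whenever this number is at most $1$.
\end{corollary}

\begin{proof}
Let $f=\sum_{j\le K}w_jg_j$ with real $w_j$, and let $h=c_1\alpha/K$ for a small $c_1=c_1(n)>0$. The envelope is a Lipschitz function of $(b,\Sigma)$ near $(0,I)$, with values in $L^2$. By \eqref{eq:geom} below, any two atoms in an $h$-cluster are therefore within distance $\alpha$. If a cluster has coefficients of both signs, the conclusion in the definition of RLI holds. Otherwise, positivity of the atoms gives $\|f_S\|^2\ge\sum_{j\in S}w_j^2$ for every $S$. Then $\|w\|_2\le\sqrt KB\|f\|\le(2/\alpha)^{K^C}\|f\|$.
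\end{proof}

By Proposition~\ref{prop:lower}, the exponent of $\epsilon$ cannot exceed $1/(2K-1)$. On compact parameter sets, the inverse inequalities for mixtures in \cite{NLRH} have better exponents than ours. The point of Corollary~\ref{cor:rli} is that it is uniform over all dictionaries.

\subsubsection{Rational approximation of the residual}\label{sec:sur}

Given $\delta\in(0,1)$, take $h=\sigma/(8m)$, and let $B$ be as in Theorem~\ref{th:cluster}. Choose first $D$ and then $M$ as the least positive integers such that
\begin{equation}\label{eq:par}
mB2^{-D}\le\delta/6,\qquad m^2B^23^D2^{-M/2}\le\delta/2 .
\end{equation}
Both are at most $(2mL\log(4/\delta))^C$. Algorithm~\ref{alg} uses $\delta=\tau/4$.

\begin{proposition}\label{prop:sur}
With these parameters, $|\tilde J(x)-J(x)|\le\delta J(x)$ for every $x\in\X$.
\end{proposition}

\begin{proof}
Let $f=f_x$ and $f^D=\sum_Sf_S^D$. Theorem~\ref{th:cluster} gives $\|f-f^D\|\le\delta\|f\|/6$, so $\big|\|f^D\|^2-\|f\|^2\big|\le\delta\|f\|^2/2$.

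Write $f_S^D=Pg_s$ and $f_T^D=Qg_t$ with polynomials $P,Q$ of degree at most $D$. We apply the Cauchy--Schwarz inequality twice, and then (F2) to the probability densities $g_s^2$ and $g_t^2$:
\[
|Z_{ST}|\,O_{st}\le\int|PQ|g_sg_t\le O_{st}^{1/2}\Big(\int|P|^4g_s^2\Big)^{1/4}\Big(\int|Q|^4g_t^2\Big)^{1/4}\le3^DO_{st}^{1/2}\|f_S^D\|\,\|f_T^D\|.
\]
In both cases of \eqref{eq:dich}, this gives
\[
|Z_{ST}|\,|\tilde O_{st}-O_{st}|\le3^D2^{-M/2}B^2\|f\|^2 .
\]
Summing over $S,T$ and using \eqref{eq:Z} and \eqref{eq:par}, we obtain $\big|\tilde J(x)-\|f^D\|^2\big|\le\delta\|f\|^2/2$.
\end{proof}

This argument compares the terms of $f_x$ with each other at a single value of $x$. It never compares the effect of one transformation on two different atoms, which is why $\rho$ does not enter.

\section{Conclusions}

Robust linear independence and small transformation inconsistency are needed by feature-to-feature registration, but the registration problem itself can be solved without them. In dictionaries of Gaussian type, affine registration in any fixed dimension can be done with relative error $\tau$ at a cost polynomial in the sparsity and in $\log(1/\tau)$. For other generating functions, our guarantee remains additive. The operation counts assume exact real arithmetic, their exponents are large, and we have not implemented the algorithm. It would be useful to find a practical method with the same guarantee, and to determine the best constant $B$ in Theorem~\ref{th:cluster}.

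\appendix

\section{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:general}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $d=d(p,q)$ and $\delta=\tau/4$.

\emph{The point in step 4 exists.} If $d>0$, this follows from $\inf\tilde J\ge(1-\delta)d^2>0$. If $d=0$, it suffices by Proposition~\ref{prop:sur} to show that $J$ vanishes somewhere. We may assume that $p,q\ne0$.

We claim that $\langle U(\eta)p,q\rangle\to0$ as $\eta$ leaves every compact subset of the affine group. By density, it is enough to consider bounded functions supported in a ball of radius $r$ about the origin. Their inner product vanishes if $|\beta|>r(1+\|A\|)$. By estimating the volume of the intersection of the supports, it is also $O(\prod_i\min(s_i,1/s_i)^{1/2})$, where the $s_i$ are the singular values of $A$. This proves the claim. Thus $J$ tends to $\|p\|^2+\|q\|^2>0$ at infinity. Since $\T$ is closed, the infimum $0$ is attained.

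\emph{Accuracy.} By Proposition~\ref{prop:sur},
\[
J(\hat x)\le\frac{\tilde J(\hat x)}{1-\delta}\le\frac{(1+\delta)^2}{1-\delta}\,d^2\le(1+\tau)^2d^2 .
\]

\emph{Cost.} Here ``polynomial'' refers to $KL\log(4/\tau)$. The functions in step 2 are polynomially many, they have bounded degree, and their denominators are positive on $\X$. By (F3), their sign vectors can be listed at polynomial cost. A sign vector determines the clusters and the formula for each $\tilde O_{st}$.

The coefficients of $G_S^D$ are polynomials in $x$ of degree $O(DL)$. The Gaussian moments in \eqref{eq:Z} are polynomials in the entries of $\Sigma_{st}^{-1}$, which are read off from the Taylor series of the moment generating function. All these polynomials have polynomial degree in a fixed number of variables. Step 3 therefore has polynomial cost. It produces rational functions of polynomial degree, whose denominators are products of powers of the $a_j$ and the $\det\Sigma_{jk}$.

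The graph of $\tilde J$ over $\X$ is thus described by a formula $\Gamma(x,y)$ of polynomial length and degree. Step 4 asks for a point satisfying
\[
\exists y\ \big[\Gamma(x,y)\ \wedge\ \forall x'\,\forall y'\ \big(\Gamma(x',y')\Rightarrow y\le(1+\delta)y'\big)\big].
\]
The number of variables depends only on $n$, so (F3) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Replacing $\phi$ by $\psi$ changes every residual by at most $e=\kappa(\|c\|_1+\|c'\|_1)$, as in \cite[Proposition 1]{FF}. Theorem~\ref{th:main}, applied to the modified images, yields a residual of at most $(1+\tau)(d+e)+e$ for the original ones. This proves (i).

For (ii), we may assume that $p,q\ne0$. Put $\kappa_0=\tau^2/(32K)$, and apply (i) with accuracy $\kappa_0$ to $p/\|c\|_1$ and $q/\|c'\|_1$. All residuals of this pair are at most $2$. Its registration error is therefore at most $8\kappa_0$, and its squared residual exceeds the optimum by at most $32\kappa_0$. For any pair of real images, the excess of the squared residual is $2\sup_\eta\langle U(\eta)p,q\rangle-2\langle U(\hat\eta)p,q\rangle$, which is positively homogeneous in $p$ and in $q$. Positivity also gives $\|c\|_1\le\sqrt K\|p\|$ and $\|c'\|_1\le\sqrt K\|q\|$. For the original pair, we obtain
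\[
E(E+2d)\le32\kappa_0\|c\|_1\|c'\|_1\le\tau^2\|p\|\,\|q\| .
\]
Let $s\le t$ be the norms of the two images, so that $d\ge t-s$. If $E>\tau s$, the left side exceeds $\tau s(\tau s+2(t-s))\ge\tau^2st$, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th:cluster}}\label{app:cluster}

We restrict $\hat f$ to lines and use the following lemma, which is proved in Appendix~\ref{app:line}.

\begin{lemma}\label{lem:line}
Let $N\ge2$, $m\le N$, $1/N\le\sigma\le1$ and $0<R\le1$. Let $F=\sum_{j=1}^mw_je^{Q_j}$, where $Q_j(t)=\lambda_jt+\mu_jt^2/2$ and $w_j,\lambda_j,\mu_j\in\mathbb C$. Let $S\subset\{1,\dots,m\}$ satisfy
\[
|\lambda_j|\le N,\quad|\mu_j|\le\sigma\quad(j\in S),\qquad\qquad|\lambda_j-\lambda_k|+|\mu_j-\mu_k|\ge R\quad(j\in S,\ k\notin S).
\]
Then, with an absolute constant $C$, the function $F_S=\sum_{j\in S}w_je^{Q_j}$ satisfies
\[
|F_S(t)|\le(2/R)^{N^C}e^{24\sigma|t|^2}\int_1^{N^C}|F(s)|\,ds\qquad(t\in\mathbb C).
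\]
\end{lemma}

\paragraph{Geometry of a cluster.}
By affine invariance, we may assume that $(b_s,\Sigma_s)=(0,I)$ for $s=\min S$. Write $\theta_j=(b_j,\Sigma_j)$ and $|\theta|^2=|b|^2+\|\Sigma\|_F^2$. We have
\[
\Delta_{jk}=|\Sigma_{jk}^{-1/2}(b_j-b_k)|^2+\|\Sigma_{jk}^{-1/2}(\Sigma_j-\Sigma_k)\Sigma_{jk}^{-1/2}\|_F^2 .
\]
Suppose that $j,k$ are linked and that $\|\Sigma_j\|\le2$ in operator norm. Then $\|\Sigma_{jk}\|\le4+h\|\Sigma_{jk}\|$, so $\|\Sigma_{jk}\|\le8$ and $|\theta_j-\theta_k|\le8h$. In the other direction, $\Sigma_j\succeq I/2$ implies $\Delta_{jk}\le4|\theta_j-\theta_k|^2$ for every $k$. Induction along chains of links now gives
\begin{equation}\label{eq:geom}
|\theta_j-(0,I)|\le8mh\le\sigma\quad(j\in S),\qquad\qquad|\theta_j-\theta_k|>h/2\quad(j\in S,\ k\notin S).
\end{equation}
In particular, $|v_j|\le2L$ for $j\in S$.

\paragraph{Two reductions.}
Let $\Lambda$ denote any quantity of the form $h^{-(2mL)^C}$, and let $G_{S,r}$ be the homogeneous part of degree $r$ of $G_S$. It suffices to prove
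\begin{equation}\label{eq:hom}
|G_{S,r}(\xi)|\le\Lambda\|f\|\,2^{-r}e^{|\xi|^2/4}\qquad(r\ge0,\ \xi\in\R^n).
\end{equation}
Indeed, $\hat f_S=e^{-|\xi|^2/2}\sum_rG_{S,r}$. Summing \eqref{eq:hom} over $r\le D$ and over $r>D$ gives the two assertions of the theorem, by Plancherel's formula.

We may also assume that the polynomials $W_j$ are constant. To see this, replace each variable $\xi_i$ in $W_j$ by $(e^{z\xi_i}-1)/z$, with $z>0$ small. Each term becomes a sum of at most $(L+1)^n$ terms that have constant $W$, the same $(b,\Sigma)$, and $v$ changed by at most $1$. As $z\to0$, the modified $\hat f$ converges in $L^2$, and the modified $G_S$ converges locally uniformly on $\mathbb C^n$. Hence \eqref{eq:hom} passes to the limit.

\paragraph{Restriction to lines.}
Let $V$ be the unit ball of $\R^n$. For $\omega\in V$, the function $F(t)=e^{t^2|\omega|^2/2}\hat f(t\omega)$ has the form required in Lemma~\ref{lem:line}, with
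\[
\lambda_j=(v_j+\ii b_j)\cdot\omega,\qquad\mu_j=\omega^T(I-\Sigma_j)\omega,\qquad F_S(t)=G_S(t\omega).
\]
The conditions on the number of terms, on $\sigma$, and on $\lambda_j,\mu_j$ for $j\in S$ hold with $N=(2mL)^C$.

Let $j\in S$ and $k\notin S$. By \eqref{eq:geom}, one of the polynomials $(b_j-b_k)\cdot\omega$ and $\omega^T(\Sigma_j-\Sigma_k)\omega$ has maximum modulus at least $h/(4n)$ on $V$. By (F1), its modulus is less than $R$ on a set of relative measure at most $4n(4nR/h)^{1/2}$. There are at most $m^2$ distinct pairs $(\theta_j,\theta_k)$. With $R=h/(Cm^4)$, the separation condition of the lemma therefore holds outside a set of $\omega$ of relative measure at most $1/4$.

Let $T=N^C$ be the upper limit of integration in the lemma. Since
\[
\int_V\int_1^T|\hat f(t\omega)|^2\,dt\,d\omega\le(2\pi)^nT\|f\|^2,
\]
the inequalities of Markov and Cauchy--Schwarz give $\int_1^T|F|\le CTe^{T^2/2}\|f\|$ outside another set of relative measure at most $1/4$. For $\omega$ in the remaining set, which fills at least half of $V$, Lemma~\ref{lem:line} yields
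\[
|G_S(t\omega)|\le\Lambda\|f\|e^{24\sigma|t|^2}\qquad(t\in\mathbb C).
\]

\paragraph{Return to $\R^n$.}
Taking $t=0$ proves \eqref{eq:hom} for $r=0$. For $r\ge1$, Cauchy's estimate on the circle $|t|^2=r/(48\sigma)$ gives $|G_{S,r}(\omega)|\le\Lambda\|f\|(48e\sigma/r)^{r/2}$ for the same $\omega$. By (F1), this bound holds on all of $V$ with an extra factor $(8n)^r$. Using homogeneity and $|\xi|^r\le(2r/e)^{r/2}e^{|\xi|^2/4}$, we obtain
\[
|G_{S,r}(\xi)|\le\Lambda\|f\|\,(6144\,n^2\sigma)^{r/2}e^{|\xi|^2/4}.
\]
Since $6144\,n^2\sigma<1/4$, this proves \eqref{eq:hom} and the theorem. \qed

\section{Proof of Lemma \ref{lem:line}}\label{app:line}

Notation in this appendix is local, and $\Lambda$ denotes any quantity of the form $(2/R)^{N^C}$ with $C$ absolute. We construct a differential operator $\Pi$ such that $\Pi F=F_S$, and whose coefficients stay bounded however large the exponents outside $S$ are.

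\paragraph{Step 1: factorization.}
We merge terms with equal $Q_j$. The functions $e^{Q_j}$ are then linearly independent, because the $Q_j$ are distinct polynomials that vanish at $0$. We may assume that $S=\{1,\dots,k\}$ with $k\ge1$, and we put $l=m-k$. For $0\le a\le k$ and $0\le b\le l$, consider the functions
\[
e^{Q_1},\dots,e^{Q_a},\ e^{Q_{k+1}},\dots,e^{Q_{k+b}} .
\]
Their Wronskian is their product times a nonzero polynomial $P_{ab}$ of degree at most $m^2/2$, with $P_{00}=1$. Let $\cL_{ab}$ be the monic differential operator of order $a+b$ that annihilates them. Then $\cL_{ab}\varphi$ is the Wronskian of these functions and $\varphi$, divided by the Wronskian of these functions. It follows that
\begin{align}
\cL_{a+1,b}&=(\partial-u_{ab})\cL_{ab},& u_{ab}&=Q_{a+1}'+\frac{P_{a+1,b}'}{P_{a+1,b}}-\frac{P_{ab}'}{P_{ab}}\qquad(a<k),\label{eq:u}\\
\cL_{a,b+1}&=(\partial-v_{ab})\cL_{ab},& v_{ab}&=Q_{k+b+1}'+\frac{P_{a,b+1}'}{P_{a,b+1}}-\frac{P_{ab}'}{P_{ab}}\qquad(b<l).\label{eq:v}
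\end{align}
Indeed, in each identity both sides are monic, have the same order, and annihilate the same functions.

For $a<k$ and $b<l$, put $\delta_{ab}=v_{ab}-u_{ab}$. This rational function has the nonzero polynomial part $Q_{k+b+1}'-Q_{a+1}'$. It has at most $m^2$ poles and at most $m^2+1$ zeros in $\mathbb C$, counted with multiplicity. Subtracting \eqref{eq:v} from \eqref{eq:u} gives
\begin{equation}\label{eq:rec}
\cL_{ab}=\delta_{ab}^{-1}\big(\cL_{a+1,b}-\cL_{a,b+1}\big).
\end{equation}

\paragraph{Step 2: estimates on a disc.}
Let $Z$ be the set of zeros of all the $P_{ab}$ and all the $\delta_{ab}$. It has at most $N^C$ elements. We can therefore choose $y_0\in[0,N^C]$ such that the line $\operatorname{Im}t=y_0$ is at distance at least $1$ from $Z$. Next we choose $t_0$ with $y_0+2\le t_0\le N^C$ such that the circle $|t|=t_0$ is at distance at least $2$ from $Z$.

For $b<l$, put $H_b=1+|\lambda_{k+b+1}|+|\mu_{k+b+1}|$. We claim that, on the disc $|t-t_0|\le1$,
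\begin{equation}\label{eq:disc}
|u_{ab}|\le N^C,\qquad|v_{ab}|\le N^CH_b,\qquad|\delta_{ab}|\ge H_b/\Lambda .
\end{equation}
The first two bounds follow from \eqref{eq:u} and \eqref{eq:v}, since the disc is at distance at least $1$ from $Z$.

For the third bound, let $\Delta=|\lambda_{k+b+1}-\lambda_{a+1}|+|\mu_{k+b+1}-\mu_{a+1}|\ge R$. Some circle about the origin, of radius between $1$ and $N^C/R$, is at distance at least $2m^2/R$ from the zeros of $P_{a+1,b}P_{a,b+1}$. On this circle, the logarithmic derivatives in $\delta_{ab}$ contribute at most $R/2$. At some point $t_1$ of the circle, the polynomial part has modulus at least $\Delta$. Thus $|\delta_{ab}(t_1)|\ge\Delta/2$.

Now let $|t-t_0|\le1$. The zeros of $\delta_{ab}$ are at distance at least $1$ from $t$, and its poles are at distance at least $1$ from $t_1$. Comparing the linear factors of $\delta_{ab}$ at the two points gives
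\[
|\delta_{ab}(t_1)|\le(1+|t-t_1|)^{2m^2+1}|\delta_{ab}(t)|\le\Lambda|\delta_{ab}(t)| .
\]
Since $H_b\le N+2+\Delta\le(N+3)\Delta/R$, the claim follows.

\paragraph{Step 3: the operator $\Pi$.}
We start from $\cL_{00}=1$ and apply \eqref{eq:rec} repeatedly, until each term has $a=k$ or $b=l$. This gives
\[
1=\sum_{a<k}A_a\cL_{al}+\sum_{b<l}B_b\cL_{kb}
\]
with rational functions $A_a,B_b$. When $l=0$, the identity is just $1=\cL_{00}$. Since $\cL_{kb}F_S=0$ and $\cL_{al}F_S=\cL_{al}F$, we obtain
\[
F_S=\Pi F,\qquad\Pi:=\sum_{a<k}A_a\cL_{al}=\sum_{j<m}\pi_j(t)\,\partial^j .
\]
Each $A_a$ is a sum over at most $2^m$ lattice paths from $(0,0)$ to $(a,l)$. A path contributes a product of at most $m$ factors $\pm\delta_{a'b}^{-1}$, and every value $b<l$ occurs at least once. By \eqref{eq:disc} and $H_b\ge1$, we have $|A_a|\le\Lambda/\prod_{b<l}H_b$ on the disc. On the other hand,
\[
\cL_{al}=(\partial-u_{a-1,l})\cdots(\partial-u_{0l})\,(\partial-v_{0,l-1})\cdots(\partial-v_{00}).
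\]
We expand this product one factor at a time, using Cauchy's estimate and shrinking the radius by $1/(4m)$ each time. Its coefficients are then at most $N^{Cm}\prod_{b<l}H_b$ on $|t-t_0|\le3/4$. The factors $H_b$ cancel, so the $\pi_j$ are holomorphic on this disc and
\begin{equation}\label{eq:pi}
|\pi_j(t)|\le\Lambda\qquad(|t-t_0|\le3/4).
\end{equation}

\paragraph{Step 4: growth of $F_S$.}
Let $\Theta=\max_{j<m}|F_S^{(j)}(t_0)|$, and let $Y=(Y_a)_{0\le a<k}$ with $Y_a=\cL_{a0}F_S$. Expanding $\cL_{a0}$ as in Step 3 gives $|Y(t_0)|\le e^{N^C}\Theta$. By \eqref{eq:u}, $Y_a'=u_{a0}Y_a+Y_{a+1}$, where $Y_k=0$. At every point at distance at least $1$ from $Z$, we therefore have
\[
|Y'(t)|\le(\sigma|t|+N^C)\,|Y(t)| .
\]
Given $r\ge0$, choose $r'$ with $\max(r,t_0)\le r'\le r+N^C$ such that the circle $|t|=r'$ is at distance at least $1$ from $Z$. Any point of this circle can be reached from $t_0$ by following the circle $|t|=t_0$, then the line $\operatorname{Im}t=y_0$, and then the circle $|t|=r'$. This path has length at most $6r'$, lies in $|t|\le r'$, and stays at distance at least $1$ from $Z$. By Gronwall's inequality, $|Y|$ grows along it by a factor of at most
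\[
\exp\big(6r'(\sigma r'+N^C)\big)\le\exp\big(12\sigma r'^2+N^C\big)\le\exp\big(24\sigma r^2+N^C\big),
\]
where we used $1/\sigma\le N$. Since $Y_0=F_S$ is entire, the maximum principle gives
\begin{equation}\label{eq:growth}
\max_{|t|\le r}|F_S(t)|\le e^{N^C+24\sigma r^2}\,\Theta .
\end{equation}

\paragraph{Step 5: bound on $\Theta$.}
Let $\chi$ be the multiple of $(1-s^2)_+^{2m+1}$ with integral $1$. Its derivatives up to order $2m$ are continuous and bounded by $N^{Cm}$. For $0<\zeta\le1/2$, put $\chi_\zeta(t)=\zeta^{-1}\chi((t-t_0)/\zeta)$. By \eqref{eq:growth} with $r=t_0+1$ and Cauchy's estimate,
\[
\Big|F_S^{(j)}(t_0)-\int_\R F_S^{(j)}\chi_\zeta\Big|\le\zeta\,e^{N^C}\Theta\qquad(j<m).
\]
We choose $\zeta=e^{-N^C}/2$, so that the right side equals $\Theta/2$. Since $F_S=\Pi F$, integration by parts gives
\[
\int_\R F_S^{(j)}\chi_\zeta=\sum_{i<m}(-1)^{i+j}\int_\R F\cdot\big(\pi_i\chi_\zeta^{(j)}\big)^{(i)} .
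\]
By \eqref{eq:pi} and Cauchy's estimate, the modulus of this sum is at most $\Lambda\zeta^{-2m}\int_{t_0-1}^{t_0+1}|F|$. The factor $\zeta^{-2m}$ can be absorbed into $\Lambda$, so
\[
\Theta\le\frac{\Theta}{2}+\Lambda\int_1^{N^C}|F| .
\]
Together with \eqref{eq:growth}, this proves the lemma. \qed

\begin{thebibliography}{99}\small
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BDGY} D.~Batenkov, B.~Diederichs, G.~Goldman and Y.~Yomdin, The spectral properties of Vandermonde matrices with clustered nodes, \emph{Linear Algebra Appl.} 609 (2021).
\bibitem{BHL} S.~Bonaccorsi, B.~Hanzon and G.~Lombardi, Non-negativity and zero isolation for generalized mixtures of densities, arXiv:2305.10313.
\bibitem{Br} A.~Brudnyi, A Rolle type theorem for cyclicity of zeros of families of analytic functions, arXiv:1308.2662.
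\bibitem{BG} Yu.~Brudnyi and M.~Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR Izv.} 7 (1973).
\bibitem{CP} D.~Campbell and L.~Petersson, GOGMA: Globally-optimal Gaussian mixture alignment, CVPR 2016, arXiv:1603.00150.
\bibitem{Co} G.~E.~Collins, Quantifier elimination for real closed fields by cylindrical algebraic decomposition, \emph{Lecture Notes in Comput. Sci.} 33, Springer, 1975.
\bibitem{FF} A.~Fawzi and P.~Frossard, Image registration with sparse approximations in parametric dictionaries, \emph{SIAM J. Imaging Sci.} 6 (2013), arXiv:1301.6646.
\bibitem{GS} L.~Greengard and J.~Strain, The fast Gauss transform, \emph{SIAM J. Sci. Statist. Comput.} 12 (1991).
\bibitem{HK} P.~Heinrich and J.~Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, \emph{Ann. Statist.} 46 (2018).
\bibitem{Ja} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
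\bibitem{JKPV} S.~Joshi, R.~V.~Kommaraju, J.~M.~Phillips and S.~Venkatasubramanian, Comparing distributions and shapes using the kernel distance, SoCG 2011, arXiv:1001.0591.
\bibitem{JMKF} I.~Jubran, A.~Maalouf, R.~Kimmel and D.~Feldman, Provably approximated ICP, arXiv:2101.03588.
\bibitem{KF} E.~Kokiopoulou and P.~Frossard, Minimum distance between pattern transformation manifolds: algorithm and applications, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 31 (2009).
\bibitem{KRT} S.~Korman, D.~Reichman and G.~Tsur, Tight approximation of image matching, arXiv:1111.1713.
\bibitem{LS} J.~Li and L.~Schmidt, Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities, COLT 2017.
\bibitem{LM} A.~Liu and A.~Moitra, Learning GMMs with nearly optimal robustness guarantees, COLT 2022.
\bibitem{MV} A.~Moitra and G.~Valiant, Settling the polynomial learnability of mixtures of Gaussians, FOCS 2010.
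\bibitem{NLRH} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho, Separation-dependent minimax rates for finite location-scale Gaussian mixtures, arXiv:2612.46005.
\bibitem{VP} M.~Voorhoeve and A.~J.~van der Poorten, Wronskian determinants and the zeros of certain functions, \emph{Indag. Math.} 37 (1975).
\bibitem{VF} E.~Vural and P.~Frossard, Analysis of descent-based image registration, \emph{SIAM J. Imaging Sci.} 6 (2013), arXiv:1302.3785.
\bibitem{WY} Y.~Wu and P.~Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, \emph{Ann. Statist.} 48 (2020).
\end{thebibliography}

\end{document}
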